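\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\begin{document}

\title{A short, corrected solution of the caching game\\ with two objects in four locations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the caching game of Alpern \emph{et al.} \cite{AFOL}, a Hider buries objects by digging a total depth of at most $1$, and an adaptive Searcher with a digging budget $h$ tries to recover all of them. Cs\'oka and Lidbetter \cite{CL} tabulated the value of the game for $2$ objects, $4$ locations and $1\le h<4$. We show that their theorem is false for $11/5\le h<9/4$, where the value is $11/25$ rather than $9/20$, and true for every other $h$ in this range. We give a short, self-contained proof of the whole corrected table, in which counting arguments replace the enumeration of Searcher strategies. We also show that the original table is correct throughout if the Hider is required to dig a total depth of exactly $1$.
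\end{abstract}

\noindent{\bf Keywords:} search, caching, zero-sum game, counting argument

\section{Introduction}

Alpern \emph{et al.} \cite{AFOL} proposed the \emph{caching game} as a model of concealment when both sides have limited energy. A Hider buries some objects in a few locations. A Searcher digs for them, revising his plan as he goes, and wins only if he recovers every one.

Already for $2$ objects in $4$ locations, the value is an irregular step function of the Searcher's budget $h$. The main theorem of Cs\'oka and Lidbetter \cite{CL} lists ten steps. Six are quoted from \cite{FKP,Kelder}. The other four are treated one at a time, and three of their upper bounds rest on an enumeration of the Searcher's openings, with many details left to the reader.

That theorem cannot be proved as stated, because one entry is wrong: for $h\in[11/5,9/4)$ the Hider can hold the Searcher to $11/25$, which is below the stated $9/20$. The counterexample is Lemma~\ref{lem:counter}. In Section~\ref{sec:main} we prove the corrected theorem for all $1\le h<4$, including the six quoted cases. The proof uses no earlier result and no computer calculation.

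The main simplification is on the Hider's side. We attach to each placement beaten by the Searcher a pair of small integers that determines it, so that upper bounds come from counting pairs. On the Searcher's side, one exchange argument deals with objects that share a location, and one counting formula covers all the cases with $h\ge2$. Section~\ref{sec:general} identifies a variant of the game for which the original table is right, and extends the counting bound to any number of locations.

\section{Related literature}

Caching games are related to the accumulation games of Kikuta and Ruckle \cite{KR}, and belong to the theory of search games \cite{AG}. The game with $2$ objects and at most $3$ locations was solved in \cite{AFOL}. Our account of \cite{FKP,Kelder} follows \cite{CL}, and our references to statements in \cite{CL} are to its arXiv version. We know of no earlier correction to that paper.

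The closest work in method is that of Cs\'oka \cite{Csoka}, from which we take two ideas. The first is to regard the ground beneath a discovered object as a new location, together with the hiding strategies that this suggests (his Theorem~2.19). The second is that a beaten placement is determined by the two times at which objects are found (his Theorem~2.29). Our Lemma~\ref{lem:label} replaces these times by ranks, and our Lemma~\ref{lem:counter} sharpens the count of times in one case. For two objects in $n$ locations, Cs\'oka also solves the game when $h$ is an integer or $h\ge(n+1)/2$, by digging in parallel as we do for $h=2$ and $h=3$. He shows too that for some large parameters the Hider should leave part of his allowance unused. Counting and parallel digging are developed further, for a discrete version of the game, by P\'alv\"olgyi \cite{Pal} and J\'anosik \emph{et al.} \cite{JMSZ}.

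Several strategies below are known, and only their analysis is new. The Hider's strategies for the values $9/40$, $7/30$, $1/4$ and $9/20$ are those of \cite{CL}. Strategies for the values $1/10$ and $3/20$ are described in \cite{Csoka}. Our plans for $h=7/4$, $9/5$ and $11/6$ put the Searcher strategies of \cite{CL} into a common form.

\section{The model and main results}\label{sec:main}

\subsection{Game definition and example}

There are four locations $L_1,\dots,L_4$. The Hider chooses a \emph{placement} of two objects: either both lie in one location at depths at most $1$, or they lie in different locations at depths whose sum is at most $1$. The Searcher digs downwards, in several locations at once if he wishes, and finds an object when he reaches its depth. He wins if he finds both objects while digging at most $h$ in total, where $1\le h<4$. The value $V(h)$ is his probability of winning under optimal play.

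As in \cite{CL}, \emph{Stage 1} is the part of the search up to the first find, and \emph{Stage 2} is the rest. A pure strategy consists of one schedule for Stage 1 and, for each possible first find, one schedule for Stage 2. We write Stage 1 as a sequence of depth vectors, joined linearly and starting from $(0,0,0,0)$.

By putting both objects at depth $1$ in a random location, the Hider ensures that
\begin{equation}\label{eq:floor}
V(h)\le\lfloor h\rfloor/4 .
\end{equation}
An object at depth $0$ is found without digging, after which the Searcher attains this bound by emptying $\lfloor h\rfloor$ random locations. We may therefore take all depths to be positive.

The following example locates the error in \cite{CL}. Let $h=11/5$, and put objects at depth $1/2$ in $L_1$ and depth $1/4$ in $L_4$. The strategy of \cite[Lemma~3]{CL} finds the first object, finishes $L_1$, and digs $L_2$ and $L_3$ to depth $1/2$. Only $1/5$ is left for $L_4$, so it loses, although the proof counts this placement as a win. Lemma~\ref{lem:counter} will show that no other strategy repairs the claim.

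\subsection{The value for $2$ objects hidden in $4$ locations}

\begin{thm}\label{thm:main}
For $2$ objects, $4$ locations and $1\le h<4$, the value of the game is given by Table~\ref{tab:main}.
\end{thm}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c||c|c|}
\hline
$h$ & Value & $r$ & $D$\\ \hline
$[1,3/2)$ & $1/10$ & $1$ & $0$\\
$[3/2,5/3)$ & $3/20$ & $1$ & $1$\\
$[5/3,7/4)$ & $1/5$ & $1$ & $2$\\
$[7/4,9/5)$ & $9/40$ & $1$ & $5/2$\\
$[9/5,11/6)$ & $7/30$ & $1$ & $8/3$\\
$[11/6,2)$ & $1/4$ & $1$ & $3$\\
$[2,11/5)$ & $2/5$ & $2$ & $4$\\
$\mathbf{[11/5,9/4)}$ & $\mathbf{11/25}$ & $2$ & $24/5$\\
$[9/4,7/3)$ & $9/20$ & $2$ & $5$\\
$[7/3,3)$ & $1/2$ & $2$ & $6$\\
$[3,4)$ & $3/4$ & $3$ & $9$\\ \hline
\end{tabular}
\caption{The value of the game, with the corrected entry in bold. In each row the value is $(2r+D)/20$, where $r$ and $D$ are the parameters used in Lemma~\ref{lem:exchange}.}
\label{tab:main}
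\end{table}

Lemmas~\ref{lem:label}--\ref{lem:counter} supply the upper bounds, and Lemmas~\ref{lem:exchange}--\ref{lem:large} the lower bounds.

\subsubsection*{The Hider's strategies}

Fix integers $q,m$ with $h<(m+1)/q$, and divide each location into $q$ \emph{cells} of height $1/q$. The Hider will put objects only at the bottoms of cells, and in this part we measure depth in cells. The Searcher learns something only when he completes a cell, and he can complete at most $m$ of them. So we may suppose that he digs at most $m$ whole cells, one per \emph{step}; cells completed simultaneously are taken in any fixed order. Fix such a pure strategy, and call a placement that it beats a \emph{win}.

Initially the four locations are four \emph{shafts}. When the first object is found, we cut its location just beneath it. The upper part remains a shaft, and the lower part becomes a fifth shaft, whose depth is measured from the cut. The depth of a shaft always means the depth dug in it so far.

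For integers $x\ge y\ge1$ with $x+y\le q$, let $P(x,y)$ be the list of placements with an object $X$ at depth $x$ in its shaft and an object $Y$ at depth $y$ in its shaft. It has $20$ members. In $12$ of them the objects are in different locations. In the other $8$ they share a location, with either $X$ or $Y$ on top and the lower object at true depth $x+y$. If $x=y$, the list consists of $10$ placements, each appearing twice.

Give each win in $P(x,y)$ the \emph{label} $(i,j)$, where
\begin{itemize}
\item $i$ is the number of shafts, apart from that of $Y$, of depth at least $x$ when $X$ is found;
\item $j$ is the number of shafts of depth at least $y$ when $Y$ is found.
\end{itemize}

\begin{lemma}\label{lem:label}
Distinct wins in $P(x,y)$ have distinct labels. For a win labelled $(i,j)$:
\begin{enumerate}
\item[(a)] at the first find, $i$ locations have depth at least $x$ or $j$ locations have depth at least $y$;
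\item[(b)] at the end, some $i$ shafts have depth at least $x$ and $\max\{1,j-i\}$ others have depth at least $y$.
\end{enumerate}
In particular, the number of wins in $P(x,y)$ is at most
\begin{equation}\label{eq:count}
\sum_{i\ge1:\ ix+y\le m}\left(i+\left\lfloor\frac{m-ix}{y}\right\rfloor\right).
\end{equation}
\end{lemma}

\begin{proof}
If $X$ is found first, its location is the $i$th to reach depth $x$. Fewer than $j$ locations have then reached depth $y$, since the shaft of $Y$ has yet to do so. If $Y$ is found first, its location is the $j$th to reach depth $y$. Before that step fewer than $i$ locations had reached depth $x$, since neither object's shaft had done so. This proves (a).

It also shows that the first find occurs at the earliest step of Stage 1 at which a $j$th location reaches depth $y$ or an $i$th reaches depth $x$, and that the object is $Y$ exactly when the former happens at that step. So the label determines the first find, and with it Stage 2. The other coordinate of the label then determines the step of Stage 2 at which the second object is found. Hence the label determines the win.

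For (b), take the shafts counted by $i$. Of the shafts counted by $j$, at least $j-i$ are not among these, and the shaft of $Y$ never is. Thus $ix+\max\{1,j-i\}\,y\le m$, and \eqref{eq:count} is the number of solutions in positive integers.
\end{proof}

A uniform choice from a single list $P(x,y)$ now gives five of the upper bounds.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Budget & $q$ & $m$ & $(x,y)$ & Sum \eqref{eq:count} & Upper bound\\ \hline
$h<3/2$ & $2$ & $2$ & $(1,1)$ & $2$ & $1/10$\\
$h<5/3$ & $3$ & $4$ & $(2,1)$ & $3$ & $3/20$\\
$h<7/4$ & $4$ & $6$ & $(3,1)$ & $4$ & $1/5$\\
$h<11/5$ & $5$ & $10$ & $(3,2)$ & $4+4$ & $2/5$\\
$h<7/3$ & $3$ & $6$ & $(2,1)$ & $5+4$ & $9/20$\\ \hline
\end{tabular}
\end{center}
Two more come from mixing two lists whose labels cannot all occur together.

\begin{lemma}\label{lem:conflict}
If $h<9/5$ then $V(h)\le9/40$, and if $h<11/6$ then $V(h)\le7/30$.
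\end{lemma}

\begin{proof}
Say that a state of the search \emph{contains} $332$ if its three deepest shafts have depths at least $3,3,2$, and likewise for other non-increasing strings. A state that contains two strings contains their termwise maximum. Any two wins follow the same Stage 1, so the final state of one of them contains the state at the first find of the other.

Take $(q,m)=(5,8)$ in the first two blocks below and $(q,m)=(6,10)$ in the third. The columns ``First find'' and ``End'' give strings that must be contained, by Lemma~\ref{lem:label}(a) and (b) and the fact that there are only four locations. The last column is the termwise maximum of the row's ``End'' with the other row's ``First find''.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
List & Label & First find & End & Maximum\\ \hline
$P(4,1)$ & $(1,5)$ & $4$ & $41111$ & $42111$\\
$P(3,2)$ & $(2,2)$ & $22$ & $332$ & $432$\\ \hline
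$P(4,1)$ & $(1,4)$ & $4$ or $1111$ & $4111$ & $4311$ or $4221$\\
$P(3,2)$ & $(2,3)$ & $33$ or $222$ & $332$ & $432$ or $3321$\\ \hline
$P(5,1)$ & $(1,5)$ & $5$ & $51111$ & $53111$\\
$P(3,3)$ & $(2,2)$ or $(2,3)$ & $33$ & $333$ & $533$\\ \hline
\end{tabular}
\end{center}
Every maximum needs $m+1$ cells, so the two rows of a block exclude each other.

In $P(4,1)$ and $P(5,1)$ the possible labels are $(1,j)$ with $j\le5$, as there are only five shafts. In $P(3,2)$ and $P(3,3)$ they are the six pairs with $i\le2$ and $j\le3$. So against an equal mixture of $P(4,1)$ and $P(3,2)$, the Searcher wins with probability at most $(5+6-2)/40=9/40$. Against $P(5,1)$ and $P(3,3)$ mixed in the ratio $2:1$, he wins with probability at most $\max\{2\cdot4+6,\ 2\cdot5+4\}/60=7/30$.
\end{proof}

The last upper bound is the one that contradicts \cite{CL}.

\begin{lemma}\label{lem:counter}
If $h<9/4$ then $V(h)\le11/25$.
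\end{lemma}

\begin{proof}
Take $(q,m)=(4,8)$, and let the Hider choose uniformly among the $20+20+10=50$ distinct placements in $P(3,1)$, $P(2,1)$ and $P(2,2)$. We may suppose that Stage 1 has $8$ steps. Let $g_t$ be the number of wins whose first find is at step $t$. These wins have their second objects in distinct cells of one Stage 2 schedule, so the \emph{deficit} $8-t-g_t$ is non-negative. Since $\sum_{t=1}^{8}(8-t)=28$, it suffices to show that the deficits add up to at least $6$: this leaves at most $22$ wins.

If step $t$ digs the bottom cell of a location then $g_t=0$, because an object in that cell has another above it.

Suppose that step $t$ opens the $s$th location, and that no bottom cell has yet been dug. If the first object is found here, the second is at depth $2$ or $3$ in another shaft. By the end of Stage 2 at most $7$ cells have been dug in the other shafts. At most $4$ of these are at depth $2$ or $3$, since five would need three shafts and hence three top cells as well. Stage 1 has already dug $t-s$ of them. Thus $g_t\le4-(t-s)$, and the deficit is at least $4-s$.

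If three locations are opened before any bottom cell is dug, the total deficit is at least $3+2+1$. If only two are, a bottom cell is dug by step $7$, and the total is again at least $3+2+1$. If only one is, step $4$ digs a bottom cell, and the total is at least $3+4$.
\end{proof}

\subsubsection*{The Searcher's strategies}

We return to the original unit of depth. The Searcher numbers the locations uniformly at random and then follows a \emph{plan}, which may itself be random. None of our plans touches $L_4$ in Stage 1. A plan \emph{clears} $L_1,\dots,L_r$ if Stage 1 digs each of them to depth $1$ and, after a find in one of them, Stage 2 finishes that location. Such a plan beats two objects in one location with probability at least $r/4$.

For objects in different locations we denote the depths by $x\ge y$, so $x+y\le1$ and $y\le1/2$. The \emph{arrangement} $[u,v]$ has depth $x$ in $L_u$ and depth $y$ in $L_v$. The $12$ arrangements are equally likely, and the \emph{score} of a plan at $(x,y)$ is the expected number of them that it wins.

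\begin{lemma}\label{lem:exchange}
Suppose that a plan clears $L_1,\dots,L_r$, where $r\le3$, and has score at least $D$ at every $(x,y)$, where $D\le3r$. Let $p=(3r-D)/5$. Suppose also that on an event of probability at least $p$, decided before the search, the plan leaves $L_4$ untouched whenever the first find is in $L_r$. Then $V(h)\ge(2r+D)/20$.
\end{lemma}

\begin{proof}
On a part of this event of probability exactly $p$, make one change: after a first find at depth $d$ in $L_r$, dig $L_4$ to depth $1-d$ instead of finishing $L_r$. The cost is the same. The arrangements $[r,4]$ and $[4,r]$ turn from losses into wins, and no arrangement is lost. So the Searcher wins with probability at least $(r-p)/4$ if the objects share a location, and at least $(D+2p)/12$ otherwise. Both numbers equal $(2r+D)/20$.
\end{proof}

\begin{lemma}\label{lem:small}
For $h=1,\frac32,\frac53,\frac74,\frac95,\frac{11}6$, the hypotheses of Lemma~\ref{lem:exchange} can be met with $r=1$ and $D=0,1,2,\frac52,\frac83,3$ respectively.
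\end{lemma}

\begin{proof}
Put $e=h-1$. Plan $A$ is as follows.
\begin{description}
\item[Stage 1:] $(1,0,0,0)$.
\item[Stage 2:] After a find at depth $d$, finish $L_1$. Then dig $L_2,L_3,L_4$ in turn to depth $1-d$ while the budget lasts, omitting $L_4$ if $h\le5/3$.
\end{description}
It wins $[1,2]$ if $e\ge1/2$, wins $[2,1]$ if $x\le e$, and wins $[1,3]$ if $x\ge1-e/2$. This settles the first three values of $h$. For $h>5/3$ it also wins $[1,4]$ if $x\ge1-e/3$.

The other three values are $h=2-1/q$ with $q=4,5,6$. Put $a=3/q$, so that $1/2\le a\le e$. Plan $B$ is as follows.
\begin{description}
\item[Stage 1:] $(a,0,0,0),(a,a,0,0),(1,a,0,0)$.
\item[Stage 2:] After a find at depth $d$ in $L_1$, finish $L_1$. Then dig $L_2$ to depth $e$ if $d\le e$, and otherwise dig the first $q-4$ of $L_3,L_4$ to depth $1/q$. After a find at depth $d$ in $L_2$, dig $L_1$ to depth $\max\{a,1-d\}$ and $L_3$ to depth $\min\{e,1-d\}$.
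\end{description}
The three branches cost $1+e$, $1+a+(q-4)/q$ and at most $1+\max\{a,e\}$, all within the budget. Plan $B$ always wins $[1,2]$. If $x\le e$ it wins $[2,1]$ and $[3,2]$, and if $x\le a$ it wins $[2,3]$ too. If $x>e$ then $y<1/q$, so it wins $q-4$ of $[1,3],[1,4]$. We therefore have the following lower bounds on the scores.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & $x\le a$ & $x>a$\\ \hline
Plan $A$ ($q=4,5$) & $2$ & $3$\\
Plan $B$ ($q=4,5,6$) & $4$ & $q-3$\\ \hline
\end{tabular}
\end{center}
For $q=4,5,6$, use $B$ with probability $\frac14,\frac13,1$ respectively, and $A$ otherwise. The scores are then at least $\frac52,\frac83,3$. The corresponding values of $p$ are $\frac1{10},\frac1{15},0$, and $B$ never touches $L_4$ when $q\le5$, so the condition on $L_4$ holds.
\end{proof}

\begin{lemma}\label{lem:large}
For $h=2,\frac{11}5,\frac94,\frac73$, the hypotheses of Lemma~\ref{lem:exchange} can be met with $r=2$ and $D=4,\frac{24}5,5,6$ respectively. For $h=3$ they can be met with $r=3$ and $D=9$.
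\end{lemma}

\begin{proof}
Stage 1 will dig $L_1,\dots,L_r$ to depth $1$ and nothing else. After a find at depth $d$ in $L_u$, the Searcher finishes $L_u$ and brings the other three locations to the depths given by a triple $R_u(d)$ with sum $h-1$. The entries are assigned in any order compatible with what has already been dug, and digging stops at depth $1$. For such a \emph{rule} $R$, put
\[
c_R=\#\{\text{entries of }R(x)\text{ that are}\ge y\}+\#\{\text{entries of }R(y)\text{ that are}\ge x\}.
\]
Then
\begin{equation}\label{eq:score}
\text{score}\ \ge\ c_{R_1}+\dots+c_{R_r}-r(r-1).
\end{equation}
To see this, let the entry of $R_u(x)$ assigned to $L_v$ stand for $[u,v]$, and let that of $R_u(y)$ stand for $[v,u]$. An arrangement with just one object in $L_1,\dots,L_r$ is counted at most once, and only if it is won. Each of the $r(r-1)$ arrangements with both objects there is counted at most twice, and at most once if it is lost. For random rules, \eqref{eq:score} holds in expectation.

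Put $\delta=h-2$, and call $(x,y)$ \emph{close} if $x\le y+\delta$ and \emph{far} otherwise. The two main rules are
\[
U(d)=(d+\delta,\ 1-d,\ 0),\qquad
T(d)=\begin{cases}U(d)&\text{if }d\le\delta,\\ (2\delta,\ 1-d,\ d-\delta)&\text{if }d>\delta.\end{cases}
\]
An entry $1-d$ always counts. Reading off the other entries gives:
\begin{itemize}
\item $c_U\ge3$ always, and $c_U\ge4$ for close pairs;
\item $c_T\ge2$ always, and $c_T\ge3$ if $y\le2\delta$;
\item $c_T\ge4$ for far pairs with $y\le2\delta$, and for close pairs with $x\le2\delta$.
\end{itemize}

In the first three cases below, Stage 1 is $(\delta,0,0,0),(1,1-\delta,0,0),(1,1,0,0)$. At a find at depth $d$ in $L_2$, the depth of $L_1$ is at most $d+\delta$. We can thus take $R_2=U$ with the zero assigned to $L_4$, which meets the condition on $L_4$. At a find in $L_1$, the depth of $L_2$ is $\max\{0,d-\delta\}$, which is compatible with each choice of $R_1$ below.

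\begin{description}
\item[Case $h=2$.] Take $R_1=U$. The score is at least $3+3-2=4$.

\item[Case $h=9/4$.] Take $R_1=T$. As $y\le1/2=2\delta$, both $c_T$ and $c_U$ are at least $3$, and one of them is at least $4$. The score is at least $5$.

\item[Case $h=11/5$.] Let $W(d)=(3/5,3/5,0)$. For $d>3/5$ let $R_1$ be $T$. For $d\le3/5$ let it be $U,T,W$ with probabilities $\frac15,\frac35,\frac15$.

If $x>3/5$, all three entries of $T(x)$ count, and $R_1(y)$ has the entry $1-y$ with probability $4/5$. So the score is at least $(3+\frac45)+3-2=\frac{24}5$. If $x\le3/5$ then $c_W=4$. A far pair has $y<2/5=2\delta$, and scores at least $\frac15(3+3\cdot4+4)+3-2=\frac{24}5$. A close pair scores at least $\frac15(4+3\cdot2+4)+4-2=\frac{24}5$.
\end{description}

In the last two cases $p=0$, and Stage 1 digs $L_1,\dots,L_r$ at equal speed.

\begin{description}
\item[Case $h=7/3$.] In both locations use $T(d)$ if $d\le2/3$, and $(d,1-d,1/3)$ otherwise. The first entry is at least $d$, as compatibility requires. Each location contributes $c_T\ge4$ if $x\le2/3$, and at least $3+1$ if $x>2/3$. The score is at least $6$.

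\item[Case $h=3$.] In all three locations use $(1,d,1-d)$. Each contributes at least $3+2$, so the score is at least $15-6=9$.\qedhere
\end{description}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:exchange}--\ref{lem:large}, the Searcher can guarantee each tabulated value at the left end of its interval, and hence throughout the interval. The Hider can hold him to the same values: $1/4$, $1/2$ and $3/4$ by \eqref{eq:floor}, five more by the table following Lemma~\ref{lem:label}, and the remaining three by Lemmas~\ref{lem:conflict} and~\ref{lem:counter}.
\end{proof}

\section{More general results}\label{sec:general}

A placement is \emph{extremal} if the Hider must dig a total depth of exactly $1$ to make it. In the \emph{extremal game} \cite{Csoka,CL} he is confined to such placements.

\begin{proposition}\label{prop:extremal}
For $2$ objects and $4$ locations, the extremal game has value $9/20$ for $h\in[11/5,9/4)$, and value $V(h)$ for every other $h\in[1,4)$. Its values are therefore exactly those tabulated in \cite{CL}.
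\end{proposition}

\begin{proof}
Our lower bounds remain valid. So do all our upper bounds except Lemma~\ref{lem:counter}, since the others use only extremal placements. It is thus enough to guarantee $9/20$ at $h=11/5$.

Keep Stage 1 and $R_2=U$ from that case of Lemma~\ref{lem:large}. Let $R_1$ be $U$ for $d\in[2/5,3/5]$ and $T$ otherwise. Suppose that $x+y=1$. If $x\le3/5$, the pair is close and both depths lie in $[2/5,3/5]$. If $x>3/5$, the pair is far, $y<2/5$, and neither depth lies in that interval. Either way $c_{R_1}\ge4$, so the score is at least $4+3-2=5$. The exchange in Lemma~\ref{lem:exchange} now gives $9/20$.
\end{proof}

The proof of Lemma~\ref{lem:label} makes no use of the number of locations, so it also yields the following bound.

\begin{proposition}
Let $q,m,x,y$ be positive integers with $x\ge y$, $x+y\le q$ and $h<(m+1)/q$. With $2$ objects in $n$ locations, the Hider can hold the Searcher's probability of winning to at most
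\[
\frac1{n(n+1)}\sum_{i\ge1:\ ix+y\le m}\left(i+\left\lfloor\frac{m-ix}{y}\right\rfloor\right).
\]
\end{proposition}

\begin{proof}
The list $P(x,y)$ now has $n(n-1)+2n=n(n+1)$ members. The Hider chooses one uniformly, and \eqref{eq:count} bounds the number of wins.
\end{proof}

\section{Conclusion and variants}

The irregular shape of Table~\ref{tab:main} has a simple source. Three values equal $\lfloor h\rfloor/4$, five are counts of labels, and two are counts of labels with conflicts removed. The remaining value, $11/25$, is different in kind. By Theorem~\ref{thm:main} and Proposition~\ref{prop:extremal}, when $11/5\le h<9/4$ every optimal Hider strategy digs less than $1$ with positive probability. So the phenomenon that Cs\'oka \cite{Csoka} found for large parameters already occurs with four locations.

We have not determined the value for five or more locations. Labels apply there without change, and it would be interesting to know how much of the solution can be obtained from labels and their conflicts alone.

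\end{document}
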